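# ADAPTIVE MULTIPRECONDITIONING WITH INEXACT LOCAL SOLVES AND SELECTIVE MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multipreconditioned conjugate gradient algorithm enlarges its search space whenever a cheap indicator, the τ–test, fails. This article asks whether the test still works when each preconditioner is applied with an arbitrary error of relative size $\delta<1$ in its own energy norm, all other operations being exact. If at most $k$ eigenvalues of the preconditioned operator exceed $\theta$, and $\tau\theta<1-\delta$, then the test fails at most $8k/((1-\delta)(1-\delta-\tau\theta))$ times, however large these eigenvalues are. It suffices to remember two vectors per failure. If these are kept from one solve to the next, the same number bounds the total over any sequence of right-hand sides. For fixed $\delta>0$, the condition on $\tau$ and the order of growth near the threshold are sharp. For balancing domain decomposition with inexact Neumann solves, a modified local test with a small enough threshold selects, in each subdomain, at most a constant times as many vectors as GenEO. Finally, a method that builds its iterates from the computed solves and holds fewer than $k-1$ vectors cannot be robust with respect to the size of the large eigenvalues.

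**Key words.** multipreconditioning, flexible conjugate gradient, inexact solves, reorthogonalization, balancing domain decomposition, GenEO

**AMS subject classifications.** 65F10, 65N55

## 1. Introduction

Let a symmetric positive definite system $Ax_*=b$ be preconditioned by a sum $H=\sum_{s=1}^NH^s$. The multipreconditioned conjugate gradient (MPCG) algorithm [3] takes the $N$ vectors $H^sr$ as separate search directions. In Spillane's adaptive algorithm [15] this is done only when the τ–test fails, that is, when
$$t_i=\frac{\|x_{i+1}-x_i\|_A^2}{\langle r_{i+1},Hr_{i+1}\rangle}<\tau .$$
A passed test guarantees a fixed error reduction. The intended application is balancing domain decomposition (BDD) [10], where heterogeneous coefficients create very large eigenvalues of $HA$. The aim is to be as robust as the GenEO coarse space [16] without solving its eigenproblems. The number of failures is left open in [15, Remark 6].

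The analysis in [15] applies every $H^s$ exactly and orthogonalizes against every previous direction. In BDD, however, $H^s$ is a Neumann solve, which one would like to perform by a few inner iterations or in low precision. The question considered here is: *how accurate must the local solves be, and how much must be remembered, for the τ–test to fail only rarely?*

There is reason to expect that the accuracy must depend on the contrast. An error of relative size $\delta$ in the norm of the preconditioner can have relative size $\delta\sqrt{\lambda_{\max}/\lambda_{\min}}$ in the norm of $A$. Moreover, the classical proof that $k$ large eigenvalues cost only $k$ conjugate gradient (CG) iterations [1] places polynomial roots at these eigenvalues, and with inexact solves there is no such polynomial.

The closest earlier results concern variable preconditioning. The rates in [2, 6] deteriorate with $\lambda_{\max}$. Knyazev and Lashuk [8] show that if only the condition number at each step is controlled, flexible CG can be as slow as steepest descent. Notay [12] compares it with CG for a nearby fixed preconditioner when the errors are sufficiently small, and studies the role of the eigenvalue distribution through heuristics and experiments. A posteriori descriptions of superlinear convergence are given in [14], and recent bounds for flexible GMRES in [7]. As for memory, selective orthogonalization [13] relies on Ritz vectors. The reuse of multipreconditioned spaces over sequences of systems is studied numerically in [9, 5]. None of these works appears to show that large eigenvalues cost a bounded number of iterations each at a fixed inner accuracy.

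It is proven here that *any* fixed accuracy $\delta<1$ suffices, provided that $\tau$ is small enough relative to the rest of the spectrum. The τ–test itself identifies the vectors that must be kept. The proof compares a Gram–Schmidt sequence with a fixed subspace, an idea also found in the analysis of greedy reduced bases [4].

Section 2 contains the assumptions and two geometric lemmas. The main results are proven in section 3 and applied to BDD in section 4. Section 5 gives the lower bounds.

## 2. Inexact local solves

**2.1. Assumptions.** A sequence of systems $A_\nu x_*=b_\nu$ is considered. A single system with $A_\nu=A$ is the main special case. The Euclidean norm is denoted by $|\cdot|$, and the energy norm of the current matrix $A_\nu$ by $\|\cdot\|$.

- **(A1)** $A$ and all $A_\nu$ are symmetric positive definite, and $A_\nu\preceq A$.
- **(A2)** $H=\sum_{s=1}^NH^s$ with $H^s=L_sL_s^\top$. The factors are used only in the analysis.
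- **(A3)** The columns of $U$ span an initial, possibly trivial, deflation space, and $\mathcal R=\operatorname{Ker}(U^\top)$. There is $\lambda_{\min}>0$ such that $\langle r,Hr\rangle\ge\lambda_{\min}\langle r,A_\nu^{-1}r\rangle$ for all $r\in\mathcal R$ and all $\nu$.
- **(A4)** There is $0\le\delta<1$ such that, given $r\in\mathcal R$, the $s$th solver returns a vector
$$z^s\in L_sw^s+\operatorname{range}(U)\quad\text{with}\quad|w^s-L_s^\top r|\le\delta\,|L_s^\top r| .$$

Exact solves correspond to $w^s=L_s^\top r$. The errors may be nonlinear, may change at each call, and may be chosen adversarially. Throughout, $c^2=1-\delta^2$. All upper bounds below are continuous in $\delta$, so their proofs may assume $\delta>0$.

Put $z=\sum_sz^s$, $w=(w^1,\dots,w^N)$ and $y(r)=(L_1^\top r,\dots,L_N^\top r)$. Then
$$|y(r)|^2=\langle r,Hr\rangle,\qquad|w-y(r)|\le\delta|y(r)|,\qquad\langle r',z\rangle=\langle y(r'),w\rangle\ \text{ for all }r'\in\mathcal R. \tag{2.1}$$
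In particular,
$$\langle r,z\rangle\ge(1-\delta)\langle r,Hr\rangle . \tag{2.2}$$

For $\theta>0$, let $k(\theta)$ be the number of eigenvalues above $\theta$ of the form $\langle r,Hr\rangle$ relative to $\langle r,A^{-1}r\rangle$ on $\mathcal R$. These are eigenvalues of the projected preconditioned operator. Let $X$ be the image under $y$ of the span of the corresponding eigenvectors. An expansion in the eigenbasis and (A1) give
$$\operatorname{dist}(y(q),X)^2\le\theta\langle q,A^{-1}q\rangle\le\theta\langle q,A_\nu^{-1}q\rangle\qquad(q\in\mathcal R). \tag{2.3}$$

**2.2. Two geometric lemmas.** The first lemma describes what an inexact solve implies about a subspace orthogonal to it.

**Lemma 2.1.** *Let $|w-y|\le\delta|y|$ and let $w$ be orthogonal to a subspace $\mathcal L$. Write $y=u+u'$ with $u\perp\mathcal L$ and $u'\in\mathcal L$. Then*
$$|w-u|^2\le\delta^2|u|^2-c^2|u'|^2, \tag{2.4}$$
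$$c^2|u'|^2\le2\delta\big((1+\delta)|u|^2-\langle y,w\rangle\big). \tag{2.5}$$

*Proof.* The hypothesis reads $|w-u|^2+|u'|^2\le\delta^2(|u|^2+|u'|^2)$, which is (2.4). Hence
$$2\delta\langle u,w-u\rangle\le\delta^2|u|^2+|w-u|^2\le2\delta^2|u|^2-c^2|u'|^2 .$$
Since $\langle u,w-u\rangle=\langle y,w\rangle-|u|^2$, this is (2.5). □

The second lemma counts vectors that are close to a fixed subspace and far from their successors.

**Lemma 2.2.** *Let $\dim X\le k$, $0\le\gamma<1$ and $B\ge0$. Given vectors $v_1,\dots,v_m$, let $p_i$ be the orthogonal projection of $v_i$ onto $\operatorname{span}\{v_j;\,j>i\}$, and let $h_i=|v_i-p_i|$. Assume that there are numbers $0<\sigma_i\le h_i^2$ with*
$$\operatorname{dist}(v_i,X)^2\le\gamma\sigma_i,\qquad|p_i|^2\le B(h_i^2-\sigma_i).$$
*Then*
$$m\le k\,\frac{(\sqrt{1+B}+\sqrt{\gamma B})^2}{1-\gamma}.$$

*Proof.* Let $P_X$ be the orthogonal projection onto $X$. The vectors $\phi_i=(v_i-p_i)/h_i$ are orthonormal, so $\sum_i|P_X\phi_i|^2\le k$. It remains to bound each term from below, and the index is dropped.

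Put $x=P_Xv$, $g=|v-x|$ and $D=h^2-g^2$. The assumptions give $g^2\le\gamma h^2$, $D\ge(1-\gamma)h^2$ and $|p|^2\le BD$. Moreover,
$$0<|x|^2=D+|p|^2\le(1+B)D,\qquad h^2|x|^2-|p|^2g^2=D|v|^2 .$$
The angle between $\phi$ and $v$ has cosine $h/|v|$ and sine $|p|/|v|$. The angle between $v$ and $x$ has cosine $|x|/|v|$ and sine $g/|v|$. The angle between $\phi$ and $x$ is at most their sum, so
$$|P_X\phi|\ge\frac{h|x|-|p|g}{|v|^2}=\frac{D}{h|x|+|p|g}\ge\frac{\sqrt D}{h(\sqrt{1+B}+\sqrt{\gamma B})}\ge\frac{\sqrt{1-\gamma}}{\sqrt{1+B}+\sqrt{\gamma B}}.\qquad\square$$

## 3. Main result: The τ–test rarely fails

**3.1. Presentation of the algorithm.** In Algorithm 1, $r_i=b_\nu-A_\nu x_i$, and $z_i$ is the sum of the inexact local solves for $r_i$. The iteration stops at the latest when the residual vanishes.

> **Algorithm 1.** Adaptive iteration with selective memory, for a threshold $\tau>0$.
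>
> 1. Set $\mathcal U=\operatorname{range}(U)$. This space is kept from one system to the next.
> 2. For each system, given a guess $x_{00}$, let $x_0$ minimize $\|x_*-x\|$ over $x_{00}+\mathcal U$, and compute $z_0$.
> 3. For $i=0,1,\dots,$ convergence:
>    - (a) Choose any subspace $\mathcal V_i\supseteq\mathcal U+\operatorname{span}\{z_i\}$.
>    - (b) Let $x_{i+1}$ minimize $\|x_*-x\|$ over $x_i+\mathcal V_i$, and compute $z_{i+1}$.
>    - (c) Set $t_i=\|x_{i+1}-x_i\|^2/\langle r_{i+1},z_{i+1}\rangle$.
>    - (d) If $t_i<\tau$ (the test *fails*), replace $\mathcal U$ by $\mathcal U+\operatorname{span}\{z_i,z_{i+1}\}$.

The freedom in step (a) covers two extreme cases.

- *Full memory.* For a single system, if $\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$, then step (d) is redundant. This includes [15, Algorithm 2] run with inexact solves. Indeed, the proof of its minimization property [15, Theorem 3.1] does not use how the new directions are computed. MPCG and untruncated flexible CG are also included.
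- *Short recurrence.* One may take $\mathcal V_i=\mathcal U+\operatorname{span}\{z_i,x_i-x_{i-1}\}$. The $N$ vectors $z_i^s$ may be added after a failure and then discarded.

Write $d_i=x_*-x_i$, $e_i=x_{i+1}-x_i$ and $q_i=A_\nu e_i=r_i-r_{i+1}$. All residuals lie in $\mathcal R$, and
$$r_{i+1}\perp\mathcal V_i,\qquad\|d_{i+1}\|^2=\|d_i\|^2-\|e_i\|^2. \tag{3.1}$$

**3.2. Convergence results.**

**Theorem 3.1.** *Assume (A1)–(A4). Let $\theta>0$ satisfy $\gamma:=\tau\theta/(1-\delta)<1$, and let $k=k(\theta)$. The total number $F$ of failures in Algorithm 1, over all systems, satisfies*
$$F\le2k\,\frac{\big(1+\sqrt{\gamma\delta(2-\delta)}\big)^2}{(1-\delta)^2(1-\gamma)}\le\frac{8k}{(1-\delta)(1-\delta-\tau\theta)} .$$
*At most $2F$ vectors are ever added to $\mathcal U$.*

*Proof.* Take any finite number of failures in chronological order, and retain the first, the third, and so on. To a retained failure $i$ associate
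$$v=y(q_i),\qquad\sigma=(1-\delta)\langle r_{i+1},z_{i+1}\rangle>0 .$$
The hypotheses of Lemma 2.2 are checked for these vectors. By (2.3) and $t_i<\tau$,
$$\operatorname{dist}(v,X)^2\le\theta\|e_i\|^2\le\gamma\sigma .$$

Let $\mathcal L$ be the span of the vectors associated with later retained failures. Such a failure $j$ either satisfies $j\ge i+2$ or belongs to a later system. In both cases $r_j$ and $r_{j+1}$ are orthogonal to the stored vectors $z_i$ and $z_{i+1}$. By (2.1), $w_i$ and $w_{i+1}$ are therefore orthogonal to $\mathcal L$.

Decompose $y(r_i)=a+a'$ and $y(r_{i+1})=u+u'$, with $a,u\perp\mathcal L$ and $a',u'\in\mathcal L$. In the notation of Lemma 2.2, $h=|a-u|$ and $p=a'-u'$. Since $r_{i+1}\perp z_i$, it holds that $u\perp w_i$. By (2.4),
$$2\langle a,u\rangle=2\langle a-w_i,u\rangle\le\delta^{-2}|a-w_i|^2+\delta^2|u|^2\le|a|^2-\frac{c^2}{\delta^2}|a'|^2+\delta^2|u|^2 .$$
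Consequently $h^2\ge c^2|u|^2+c^2|a'|^2/\delta^2$. Next, (2.5) for the solve at $r_{i+1}$, multiplied by $(1-\delta)/(2\delta)$, gives
$$c^2|u|^2-\sigma\ge\frac{(1-\delta)c^2}{2\delta}|u'|^2 .$$
Adding the two estimates yields
$$h^2-\sigma\ge\frac{c^2}{\delta^2}|a'|^2+\frac{(1-\delta)c^2}{2\delta}|u'|^2\ge0 .$$
By the Cauchy–Schwarz inequality, $|p|^2\le B(h^2-\sigma)$ with
$$B=\frac{\delta^2}{c^2}+\frac{2\delta}{(1-\delta)c^2}=\frac{\delta(2-\delta)}{(1-\delta)^2},\qquad1+B=\frac1{(1-\delta)^2}.$$
Lemma 2.2 now bounds the number of retained failures, which is at least half the total. □

The algorithm needs to know neither $\theta$, $k$ nor $\delta$. For $\delta=0$ and $k=0$, the theorem says that the test never fails if $\tau\theta<1$, as in [15, Theorem 3.4]. With one correct digit ($\delta=0.1$) and $\tau\theta\le0.09$, it gives $F\le4k$.

The next theorem treats the tests that pass. Its second part adapts the classical device of summing orthogonal gradients [11].

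**Theorem 3.2.** *Assume (A1)–(A4) and put $\hat\tau=(1-\delta)\lambda_{\min}\tau$.*

1. *If $t_i\ge\tau$, then $\|d_{i+1}\|^2\le\|d_i\|^2/(1+\hat\tau)$.*
2. *If $\mathcal V_l\subseteq\dots\subseteq\mathcal V_{m-1}$ and $M$ of the tests $l,\dots,m-1$ pass, then*
$$\|d_m\|^2\le\Big(1+\frac{\hat\tau M^2}{(1+2\delta\sqrt M)^2}\Big)^{-1}\|d_l\|^2 .$$

*Proof.* By (2.2), a passed test implies
$$\|e_i\|^2\ge\tau(1-\delta)|y(r_{i+1})|^2. \tag{3.2}$$
Together with (A3) and (3.1), this proves the first part.

For the second part, let $J$ be the set of indices $i+1$ for which test $i$ passes. Put $R^2=\sum_{j\in J}|y(r_j)|^2$. By (3.2),
$$R^2\le\frac{\|d_l\|^2-\|d_m\|^2}{\tau(1-\delta)} .$$
The spaces are nested, so $\langle d_j,A_\nu d_m\rangle=\|d_m\|^2$ for $j\in J$. Hence $\|\sum_Jd_j\|\ge M\|d_m\|$, and (A3) gives
$$\lambda_{\min}M^2\|d_m\|^2\le\Big|\sum_Jy(r_j)\Big|^2 .$$
Let $Y_j=\sum_{j'\in J,\,j'>j}y(r_{j'})$ and $Y=\max_{j\ge l}|Y_j|$. For $j\in J$ one has $w_j\perp Y_j$, so $\langle y(r_j),Y_j\rangle\le\delta|y(r_j)|\,Y$. Expanding the square of each tail sum gives $Y^2\le R^2+2\delta\sqrt M\,RY$. Thus $|\sum_Jy(r_j)|\le Y\le(1+2\delta\sqrt M)R$, and the result follows. □

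**Corollary 3.3.** *Under the assumptions of Theorem 3.1, the error of system $\nu$ is reduced by a factor $\varepsilon\le1/2$ within*
$$F_\nu+\Big\lceil\frac{2\ln(1/\varepsilon)}{\ln(1+\hat\tau)}\Big\rceil$$
*iterations, where $\sum_\nu F_\nu=F$. With full memory and $\delta\le1/2$, for every $\theta\ge\lambda_{\min}$ and whatever threshold is used,*
$$O\big(k(\theta)+(\sqrt\kappa+\delta^2\kappa)\ln(1/\varepsilon)\big),\qquad\kappa=\theta/\lambda_{\min},$$
*iterations suffice, with an absolute constant.*

*Proof.* The error never increases, which gives the first claim. A run with full memory is an instance of Algorithm 1 for every $\tau$, so it may be analyzed with $\tau=1/(4\theta)$. Then $F\le64k(\theta)$ and $\hat\tau\ge1/(8\kappa)$. By Theorem 3.2, each group of $\lceil2\hat\tau^{-1/2}+16\delta^2/\hat\tau\rceil$ passed tests halves the squared error. □

**3.3. Alternate algorithm.** The vectors stored by Algorithm 1 are global. To store only local ones, a further assumption is made.

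- **(A5)** $A=\sum_tA^t$ and $A_\nu=\sum_tA_\nu^t$, with $0\preceq A^t_\nu\preceq A^t$.

Let $\mathcal N(s)=\{t;\ A^tL_s\ne0\}$, and let $\mathcal N$ be the largest number of these sets that contain a given $t$. Define
$$\eta^s(e)=\sum_{t\in\mathcal N(s)}\langle e,A_\nu^te\rangle,\qquad\text{so that}\qquad\sum_s\eta^s(e)\le\mathcal N\|e\|^2 .$$
Let $X_s$ be spanned by the eigenvectors of $L_s^\top AL_s$ with eigenvalues above $\theta$, and put $k_s=\dim X_s$. For a unit vector $v\perp X_s$,
$$\langle L_s^\top A_\nu e,v\rangle=\sum_{t\in\mathcal N(s)}\langle e,A_\nu^tL_sv\rangle\le\eta^s(e)^{1/2}\langle L_sv,AL_sv\rangle^{1/2}.$$
It follows that
$$\operatorname{dist}(L_s^\top A_\nu e,X_s)^2\le\theta\,\eta^s(e). \tag{3.3}$$
Summing over $s$ with $A_\nu^t=A^t$ and applying the min–max principle gives $k(\mathcal N\theta)\le\sum_sk_s$. This is the argument behind GenEO [16].

The test in Algorithm 2 differs from the local test of [15] in two ways. It examines the step instead of the residual, and it includes the energy of the neighbors.

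> **Algorithm 2.** Local selective memory. Set $\mathcal U=\operatorname{range}(U)$. For each system and $i=0,1,\dots,$ convergence:
>
> - (a) Replace $x_i$ by the minimizer of the error over $x_i+\mathcal U$, and compute $z_i$.
> - (b) Let $x_{i+1}$ minimize the error over $x_i+\mathcal V_i$, for any $\mathcal V_i\supseteq\mathcal U+\operatorname{span}\{z_i\}$.
> - (c) For each $s$, let $\zeta_i^s$ be the inexact local solve for $q_i=A_\nu e_i$. If $\eta^s(e_i)<\tau\langle q_i,\zeta_i^s\rangle$, add $\zeta_i^s$ to $\mathcal U$.

**Theorem 3.4.** *Assume (A1)–(A5) and $\gamma:=\tau\theta(1+\delta)<1$. Over all systems, component $s$ adds at most*
$$k_s\,\frac{(\sqrt{1+\delta}+\sqrt{2\gamma\delta})^2}{(1-\delta)(1-\gamma)}$$
*vectors to $\mathcal U$. Every iteration at which no vector is added divides the squared error by at least $1+(1-\delta^2)\hat\tau/\mathcal N$.*

*Proof.* Fix $s$. To each iteration at which $\zeta_i^s$ is added, associate $v=L_s^\top q_i$ and $\sigma=\langle q_i,\zeta_i^s\rangle/(1+\delta)>0$. By (3.3), $\operatorname{dist}(v,X_s)^2\le\gamma\sigma$.

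By steps (a) and (b), every later $q_j$ is orthogonal to $\zeta_i^s$. Lemma 2.1 therefore applies with $\mathcal L$ the span of the later vectors $v$. Estimate (2.5) gives $|p|^2\le B(h^2-\sigma)$ with $B=2\delta/(1-\delta)$, and in particular $\sigma\le h^2$. Lemma 2.2 yields the first claim.

If no vector is added, then summing the tests gives $\tau(1-\delta)|y(q_i)|^2\le\mathcal N\|e_i\|^2$. Since $w_i\perp y(r_{i+1})$, the cosine of the angle between $y(r_i)$ and $y(r_{i+1})$ is at most $\delta$. Hence
$$|y(q_i)|^2\ge c^2|y(r_{i+1})|^2\ge c^2\lambda_{\min}\|d_{i+1}\|^2,$$
and (3.1) concludes the proof. □

## 4. Application: Balancing domain decomposition

Let $S^s$ be the local Schur complements, $R^s$ the restrictions to the subdomain boundaries, and $D^s$ positive diagonal matrices with $\sum_sR^{s\top}D^sR^s=I$. BDD is defined by
$$A^s=R^{s\top}S^sR^s,\qquad H^s=R^{s\top}D^sS^{s\dagger}D^sR^s,\qquad\operatorname{range}(U)=\sum_sR^{s\top}D^s\operatorname{Ker}(S^s).$$
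For $A_\nu=A$, assumption (A3) holds with $\lambda_{\min}=1$ [10]. The number $\mathcal N$ is at most the largest number of neighbors of a subdomain, itself included. The GenEO eigenproblems [16] are
$$(D^s)^{-1}S^s(D^s)^{-1}p_j=\lambda_j^s\,R^sAR^{s\top}p_j ,$$
and the $p_j$ are taken orthonormal for $R^sAR^{s\top}$.

For $r\in\mathcal R$, the choice of the generalized inverse $S^{s\dagger}$ changes $H^sr$ only by an element of $\operatorname{range}(U)$. The columns of $L_s$ may therefore be taken to be $(\lambda_j^s)^{-1/2}R^{s\top}p_j$ for $\lambda_j^s>0$. Then $L_s^\top AL_s=\operatorname{diag}(1/\lambda_j^s)$, so $k_s$ is the number of GenEO eigenvalues in $(0,1/\theta)$.

Let $S^sv_*=D^sR^sr$, and let the solver return $z^s=R^{s\top}D^sv$. Expanding $D^sv$ in the basis $(p_j)$ shows that (A4) holds as soon as
$$|v-v_*|_{S^s}\le\delta\,|v_*|_{S^s}. \tag{4.1}$$
Harmonic extensions minimize the energy, so (4.1) holds whenever the Neumann problem in the subdomain is solved with relative energy error $\delta$. Theorems 3.1 and 3.4 now give the following.

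**Corollary 4.1.** *Consider BDD with exact Dirichlet and coarse solves, Neumann solves satisfying (4.1), and any sequence of right-hand sides.*

1. *If $\mathcal N\tau\theta<1-\delta$, the test of Algorithm 1 fails at most $8\sum_sk_s/((1-\delta)(1-\delta-\mathcal N\tau\theta))$ times in total.*
2. *If $\delta\le0.1$ and $\tau\theta\le0.09$, Algorithm 2 stores at most $2k_s$ vectors from subdomain $s$, and in particular none if $k_s=0$.*

The coefficient contrast enters these bounds only through the numbers $k_s$. With the short recurrence, an iteration of Algorithm 2 costs one Dirichlet solve and two inexact Neumann solves per subdomain. Each stored vector costs one further Dirichlet solve in its subdomain and in each neighbor, once per matrix.

*Remark 1 (changing coefficients).* Suppose that $\xi^{-1}S^s\preceq S_\nu^s\preceq S^s$ for all $\nu$ and $s$, and that the $D^s$ are kept fixed. Then the assumptions hold with $\lambda_{\min}=1/\xi$. An exact solve with $S_\nu^s$, multiplied by $2/(1+\xi)$, satisfies (4.1) with $\delta=(\xi-1)/(\xi+1)$. For $\tau$ small enough, the enrichment therefore remains bounded over the whole sequence of matrices.

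## 5. Optimality

In this section there is a single system, $N=1$, $H=I$, $x_{00}=0$, and $U$ is empty.

**5.1. The number of failures.** Runs with full memory can be prescribed as follows.

**Lemma 5.1.** *Let $r_0,\dots,r_{n-1}$ be a basis of $\mathbb R^n$, and put $r_n=0$ and $q_i=r_i-r_{i+1}$. Let $\eta_i>0$, and let $z_i$ satisfy $|z_i-r_i|\le\delta|r_i|$ and $z_i\perp r_j$ for $j>i$. Set*
$$A=\sum_iq_iq_i^\top/\eta_i,\qquad b=r_0 .$$
*Then Algorithm 1 with $\mathcal V_i=\operatorname{span}\{z_0,\dots,z_i\}$ has residuals $r_i$, and $\|e_i\|^2=\eta_i$.*

*Proof.* Put $e_i=A^{-1}q_i$. Then $\langle q_j,e_i\rangle$ equals $\eta_i$ if $j=i$ and vanishes otherwise, so $e_i\perp r_j$ for $j>i$. Both $e_0,\dots,e_i$ and $z_0,\dots,z_i$ are therefore bases of $\{r_{i+1},\dots,r_n\}^\perp$. The vector $e_0+\dots+e_i$ lies in this space, and its residual $r_{i+1}$ is orthogonal to it. □

**Theorem 5.2.** *Let $\tau,\theta>0$, $k\ge1$ and $\gamma=\tau\theta/(1-\delta)$. There are systems with at most $k$ eigenvalues above $\theta$, and solves satisfying (A4), for which the number of failures with full memory is at least*

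1. *$2k$, for every $\delta\ge0$;*
2. *$k\lfloor\delta^4/(16(1-\gamma))\rfloor$, if $\delta>0$ and $\gamma<1$;*
3. *any prescribed number, if $\delta>0$ and $\gamma\ge1$.*

*Proof.* Below, the vectors $u_j,v_j,f_j$ are orthonormal, and $\mathbb R^n$ is identified with the span of the residuals.

For the first part, let $0\le j<k$, take $z_i=r_i$, and set
$$r_{3j}=\alpha u_j,\quad r_{3j+1}=v_j,\quad r_{3j+2}=\alpha f_j,\qquad\eta_{3j}=\tau/2,\quad\eta_{3j+1}=\tau\alpha^2/2 .$$
Then $t_{3j}=t_{3j+1}=\tau/2$. If $x$ is orthogonal to the $k$ vectors $q_{3j+1}$, then $\langle q_{3j},x\rangle=\alpha\langle u_j-f_j,x\rangle$. For $\alpha$ small and all $\eta_{3j+2}$ large, it follows that $\langle x,Ax\rangle\le\theta|x|^2$ for these $x$. Thus at most $k$ eigenvalues exceed $\theta$.

For the other two parts, choose an integer $m\ge1$ and $\beta>0$ with
$$m\beta^2\le c^2\delta^4/4,\qquad\beta^2>2(1-\gamma)c^2 .$$
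If $\gamma\ge1$, this is possible for every $m$. If $\gamma<1$, take $\beta^2=4(1-\gamma)c^2$ and $m=\lfloor\delta^4/(16(1-\gamma))\rfloor$; there is nothing to prove if this is zero. Put $\alpha^2=c^2\delta^2-\beta^2/2$, which is at least $c^2\delta^2/2$. For $0\le j<km$, set
$$r_{2j}=\delta^2u_j+\alpha v_j+\beta f_{\lfloor j/m\rfloor},\qquad r_{2j+1}=u_j,\qquad z_{2j+1}=(1+\delta)u_j .$$
Let $z_{2j}$ be the component of $r_{2j}$ orthogonal to all later residuals.

The later residuals span the same space as the $u_l$ with $l\ge j$ together with the vectors $\alpha v_l+\beta f_{\lfloor l/m\rfloor}$ with $l>j$. The Gram matrix of this second family is at least $\alpha^2I$. Its inner products with $r_{2j}$ vanish, except for at most $m$ that equal $\beta^2$. Hence
$$|z_{2j}-r_{2j}|^2\le\delta^4+m\beta^4/\alpha^2\le\delta^4+\delta^2\beta^2/2=\delta^2|r_{2j}|^2,$$
and Lemma 5.1 applies.

After removal of their components along $f_0,\dots,f_{k-1}$, the vectors $q_{2j}$ are mutually orthogonal, with squared norm
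$$c^4+\alpha^2=c^2-\beta^2/2<\gamma c^2=\theta\tau(1+\delta).$$
Choose all $\eta_{2j}$ equal to some $\eta<\tau(1+\delta)$ with $c^2-\beta^2/2<\theta\eta$, and all $\eta_{2j+1}$ large. Then $\langle x,Ax\rangle\le\theta|x|^2$ whenever $x\perp f_0,\dots,f_{k-1}$, so at most $k$ eigenvalues exceed $\theta$. Finally, $t_{2j}=\eta/(1+\delta)<\tau$ for each of the $km$ values of $j$. □

For fixed $0<\delta<1$, the largest possible number of failures is therefore $\Theta(k/(1-\gamma))$ when $\gamma<1$. It is unbounded when $\gamma\ge1$, already for $k=1$. The first bound of Theorem 3.1 also tends to the optimal value $2k$ as $\delta,\gamma\to0$. These statements concern bounds that, like Theorem 3.1, do not involve $\lambda_{\min}$.

**5.2. The amount of memory.** A *span method with memory $p$* maintains subspaces $\mathcal W_i$ of dimension at most $p$, with $\mathcal W_0=\{0\}$. At step $i$ it submits any vector $r$, receives $z$ with $|z-r|\le\delta|r|$, and chooses $\mathcal W_{i+1}\subseteq\mathcal W_i+\operatorname{span}\{z\}$. Its iterate after $i$ solves lies in $\mathcal W_i$. Algorithm 1 with the short recurrence is such a method, with memory $2F+O(1)$.

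**Theorem 5.3.** *Let $0<\delta<1$, $\mu>1$, $A=\operatorname{diag}(1,\mu I_k)$ and $b=(1,0,\dots,0)^\top$. For every span method with memory $p\le k-2$, there are solves satisfying (A4) such that $\|d_i\|^2\ge\frac12\|d_0\|^2$ as long as*
$$i\le\frac{\ln\mu}{2\ln(3/\delta)} .$$

*Proof.* Write vectors as $v=(v_0,v')\in\mathbb R\times\mathbb R^k$. Given $r$, return $z=r+\delta|r|\psi$, where $\psi$ is a unit vector with $\psi_0=0$ that is orthogonal to $r$ and to $\mathcal W_i$. It exists because $p+1<k$.

It is shown by induction that $|v_0|\le(3/\delta)^i|v'|$ for all $v\in\mathcal W_i$. Let $v=u+\alpha z$ with $u\in\mathcal W_i$, and put $\beta=|\alpha||r|$. Then
$$|v'|^2=|u'+\alpha r'|^2+\delta^2\beta^2,$$
so $\beta\le|v'|/\delta$ and $|u'|\le2|v'|/\delta$. It follows that
$$|v_0|\le(3/\delta)^i|u'|+\beta\le(3/\delta)^{i+1}|v'| .$$
For $i$ in the stated range and $v\in\mathcal W_i$, this gives
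$$\|x_*-v\|^2=(1-v_0)^2+\mu|v'|^2\ge(1-v_0)^2+v_0^2\ge\tfrac12,$$
while $\|d_0\|=1$. □

On this system, Algorithm 1 with $\tau=(1-\delta)/2$ needs a number of solves independent of $\mu$. For fixed $\delta>0$, the memory that span methods require for such independence is thus of order exactly $k$.

*Remark 2 (small eigenvalues).* Divide $A$ and $b$ by $\mu$, and take $k$ so large that the memory restriction is void. Then all eigenvalues equal 1, except for one that equals $1/\mu$. By Theorem 5.3, every span method may need of the order of $\ln\mu$ solves. Robustness at a fixed accuracy is therefore specific to *large* outlying eigenvalues, the situation for which the τ–test was designed.

## 6. Conclusion and perspectives

The τ–test requires neither accurate preconditioner solves nor full reorthogonalization. If $\tau\theta<1-\delta$, it fails a bounded number of times per eigenvalue above $\theta$, and only the directions involved in these failures need to be kept. A local variant builds, from inexact solves alone, a coarse space whose size is within a constant factor of that of GenEO in every subdomain.

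The analysis assumes that products with the matrix and the minimizations are exact. It does not cover inexact Dirichlet solves or rounding errors in the outer iteration, and no numerical experiments are reported. The optimal dependence of the constants on $\delta$ as $\delta\to1$ also remains open.
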